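# Minimizing the Product of a Fixed Number of Convex Functions with a Number of Subproblems Linear in the Smallest Polyhedral Certificate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of the product of $p$ positive convex functions on a compact convex set, with relative tolerance $0\le\epsilon<1$. We give an algorithm that solves, exactly, at most $C_p\nu_\epsilon$ weighted-sum subproblems. Here $\nu_\epsilon$ is the least number of vertices of a polyhedron in the outcome space that proves the required lower bound, and $C_p=p^{O(p)}$ depends on $p$ alone. On every instance the count is also at most $C_p(k+1)$, where $k$ is the number of cuts generated by the method of Kuno, Yajima and Konno; no converse bound holds. Among methods that access the problem through monotone convex scalarizations, randomized ones included, the algorithm is optimal up to a factor depending on $p$ on every class of instances sharing a certificate. For $p\le3$ it is optimal up to an absolute constant on each single instance. For $p\ge4$ no such method has the latter property.

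**Key words.** Global optimization, convex multiplicative programming, outer approximation, optimality certificate, instance optimality.

## 1. Introduction

This paper studies how many convex programs are needed to find and certify a global solution of

$$
(\mathrm P)\quad\left|\begin{array}{ll}\text{minimize}& g_0(x)=\prod_{j=1}^p f_j(x)\\ \text{subject to}& x\in X,\end{array}\right.\tag{1.1}
$$

where $p\ge2$, $X\subset R^n$ is nonempty, compact and convex, and the $f_j:R^n\to R$ are convex and positive on $X$. Let $g^*$ be the optimal value. For $0\le\epsilon<1$, a point $x\in X$ is *$\epsilon$-optimal* if $(1-\epsilon)g_0(x)\le g^*$. The problem is NP-hard already for two affine factors on a polytope [16].

Kuno, Yajima and Konno [14] reduced (P) to a concave master problem in $p$ weights. Evaluating its objective means minimizing a weighted sum of the $f_j$, which we call a *subproblem*. Their Theorem 3.2 states that an outer approximation method, OAM, is finite for $\epsilon>0$ and convergent for $\epsilon=0$. It gives no bound on the number of subproblems.

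Later methods work by outer approximation or branch and bound in the space of outcomes $f(x)$ [2, 13, 20, 21]. Some are finite for linear problems [13], and for $p=2$ a polygonal outcome frontier can be traced with a linear number of subproblems [6]. Approximation schemes for fixed $p$ are given in [8, 18], and [11] treats approximation of the whole frontier. Their bounds grow with $1/\epsilon$ and with the logarithmic range of the factors.

The closest results on individual instances concern other problems. In univariate Lipschitz optimization, Piyavskii's method is within a constant factor of the best possible [9]. In higher dimensions the bounds of [1] match up to a logarithmic factor, given slack in the Lipschitz constant; see also [23]. For approximating a convex frontier with two objectives by weighted sums, a constant ratio to the smallest approximation is impossible [5].

We show that a constant ratio is possible for (P). Our algorithm solves $O_p(\nu_\epsilon)$ subproblems, where $\nu_\epsilon$ is the least number of vertices of a polyhedral certificate (Theorem 4.3). The constant does not depend on $\epsilon$, on $n$ or on the range of the factors, and $\epsilon=0$ is allowed. Up to this constant, the algorithm matches the best outer polyhedron, the best rectangular or simplicial partition, and OAM itself on every instance.

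The algorithm combines best-first search with centre bounds, as in [1, 19], with a reduction step that can pass over arbitrarily many scales at once. The counting argument borrows from compressed quadtrees and well-separated pairs [4, 10] and uses the farthest-point ordering of [7]. The main work is to show that the algorithm compresses its tree around a certificate that it never sees.

Section 2 puts the master problem in logarithmic coordinates and defines certificates. Section 3 presents the algorithm, and Section 4 bounds the number of subproblems. Section 5 proves lower bounds in a query model. As in [14], subproblems are solved exactly, and we use exact real arithmetic.

## 2. The Master Problem and Its Certificates

Let $f=(f_1,\dots,f_p)$ and $K=f(X)+R^p_+$. For $\xi\ge0$ the subproblem is

$$
\mathrm P(\xi):\qquad h(\xi)=\min_{x\in X}\xi\cdot f(x)=\min_{y\in K}\xi\cdot y .
$$

The master problem of [14] minimizes $h$ over $\Xi=\{\xi\ge0\mid\prod_j\xi_j\ge1\}$.

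We apply $\exp$ and $\log$ to vectors componentwise. We write $\mathbf 1$ for the vector of ones, $\mathbf 1_J$ and $\mathbf 1_i$ for indicator vectors, and $\operatorname{av}(u)$ for the mean of the entries of $u$. Put

$$
\gamma(y)=\operatorname{av}(\log y),\qquad \gamma^*=\tfrac1p\log g^*,\qquad \eta=-\tfrac1p\log(1-\epsilon).
$$

Then $x$ is $\epsilon$-optimal exactly when $\gamma(f(x))\le\gamma^*+\eta$. For $u,t\in R^p$ define

$$
\|u\|=\max_ju_j-\min_ju_j,\qquad D(u)=\log\operatorname{av}(\exp u)-\operatorname{av}(u),
$$

$$
\xi(t)=\exp(\operatorname{av}(t)\mathbf 1-t),\qquad \varphi(t)=\log\bigl(h(\xi(t))/p\bigr).
$$

None of these changes when a multiple of $\mathbf 1$ is added to the argument. In particular $\|\cdot\|$ is a seminorm, and it is a norm on $E=\{z\in R^p\mid z_p=0\}\cong R^{p-1}$. The *position* of $y>0$ is $z(y)=\log y-(\log y_p)\mathbf 1\in E$.

Direct substitution gives $\log(\xi(t)\cdot y/p)=\gamma(y)+D(\log y-t)$. Hence, for $y\in K$,

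$$
\Delta(y,t):=\log\frac{\xi(t)\cdot y}{h(\xi(t))}=\gamma(y)+D(\log y-t)-\varphi(t)\ge0,\tag{2.1}
$$

with equality when $y$ is an optimal outcome of $\mathrm P(\xi(t))$. Since $D\ge0$ and $D(0)=0$, we have $\min\varphi=\gamma^*$. This is the reduction of [14].

Let $\kappa(r)=\min\{1,r\}$ and $\omega(r)=r\kappa(r)$. For $\alpha\ge1$,

$$\kappa(\alpha r)\le\alpha\kappa(r),\qquad \alpha\omega(r)\le\omega(\alpha r)\le\alpha^2\omega(r).$$

**LEMMA 2.1.** *We have*

$$
|D(u)-D(u')|\le\kappa(r)\|u-u'\|\quad\text{if }\|u\|,\|u'\|\le r,\tag{2.2}
$$

$$
\omega(\|u\|)/(11p)\le D(u)\le\omega(\|u\|).\tag{2.3}
$$

*In particular, $D(u)\le\alpha\omega(r)$ with $\alpha\ge1$ implies $\|u\|\le11p\alpha r$.*

*Proof.* The gradient of $D$ is $\pi(u)-\mathbf 1/p$, where $\pi(u)$ is the probability vector proportional to $\exp u$. If $\|u\|\le r$, then $\pi_j(u)\ge e^{-r}/p$. So the gradient is $1-e^{-r}\le\kappa(r)$ times a difference of two probability vectors. This gives (2.2), and taking $u'=0$ gives the upper bound in (2.3).

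If $\|u\|\le1$ and $0\le\theta\le1$, the second derivative of $\theta\mapsto D(\theta u)$ is the variance of $u$ under $\pi(\theta u)$. The two extreme entries alone contribute at least $\|u\|^2/(2ep)$. The first derivative vanishes at $0$, so $D(u)\ge\|u\|^2/(4ep)\ge\|u\|^2/(11p)$. If $\|u\|>1$, convexity gives $D(u)\ge\|u\|D(u/\|u\|)\ge\|u\|/(11p)$. □

We call $S\subset E$ an *$\epsilon$-certificate* if for every $t$ there is $s\in S$ with

$$
\varphi(t)\ge\gamma^*-\eta+D(s-t).\tag{2.4}
$$

Let $\nu_\epsilon$ be the least size of a finite $\epsilon$-certificate, or $\infty$ if there is none.

To interpret this, let $v(s)=\exp(s-\operatorname{av}(s)\mathbf 1)$ and $\tau=\exp(\gamma^*-\eta)$. For finite $S$, (2.4) says that $h(\xi)\ge\tau\min_{s\in S}\xi\cdot v(s)$ for all $\xi\ge0$. By separation, this is equivalent to

$$K\subset\tau\operatorname{conv}v(S)+R^p_+ .$$

So a certificate is a polyhedron containing $K$ on which the product is at least $(1-\epsilon)g^*$. Dually, it is a family of tangent cuts $v(s)\cdot\xi\ge p$ of $\Xi$ that proves this bound for the master problem.

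**LEMMA 2.2.**

(i) *If $K\subset\operatorname{conv}V+R^p_+$ for a finite set $V$ of positive vectors with $\gamma\ge\gamma^*-\eta$ on $V$, then $\nu_\epsilon\le|V|$.*

(ii) *Let $f(X)$ be covered by $k$ rectangles or simplices $Q_i$ in the positive orthant. Suppose that $\gamma$ has an affine minorant $l_i$ on each $Q_i$ with $l_i\ge\gamma^*-\eta$ on $f(X)\cap Q_i$. Then $\nu_\epsilon\le p2^pk$.*

*Proof.* In (i), $\varphi(t)\ge\min_{v\in V}\{\gamma(v)+D(\log v-t)\}$, so $z(V)$ is a certificate. In (ii), each polytope $Q_i\cap\{l_i\ge\gamma^*-\eta\}$ has at most as many vertices as $Q_i$ has vertices and edges, hence at most $p2^p$. Apply (i) to all these vertices. □

The convex envelope of $\gamma$ on a rectangle or simplex is affine. Thus (ii) applies to the final partition of a branch-and-bound method that uses these envelopes, whatever its branching rule.

Finally, call a subset of $E$ *separated* if $\omega(\|s-s'\|)>88p\eta$ for any two of its points $s\ne s'$. Let $N_\epsilon(S)\le|S|$ be the supremum of the sizes of the separated subsets of $S$.

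## 3. Local Outer Approximation Algorithm for the Master Problem

Let $x^j$ minimize $f_j$ on $X$, and put

$$
m_j=f_j(x^j),\qquad\gamma_0=\min_j\gamma(f(x^j)),\qquad\Lambda=p\gamma_0-\sum_j\log m_j\ge0 .\tag{3.1}
$$

Fix an optimal outcome $y^*$. Since $m\le y^*\le e^\Lambda m$, the position $z(y^*)$ lies in the cube $B_0\subset E$ with centre $z(m)$ and side $2\Lambda$. A *dyadic cube* is a closed cube obtained from $B_0$ by repeatedly halving all sides.

Let $B$ be a dyadic cube with centre $c$ and side $r$. Every $z\in B$ satisfies $\|z-c\|\le r$. By (2.1) and (2.3),

$$
\mathrm{LB}(B):=\varphi(c)-\omega(r)\le\gamma(y)\qquad\text{if }y\in K,\ z(y)\in B.\tag{3.2}
$$

To reduce $B$, we enclose $K$ in a simplicial cone. Put

$$
a=2p(e^{3r}-1),\qquad t^i=c-\log(1+a)\mathbf 1_i,\qquad\xi^i=\exp(-t^i),\qquad h_i=h(\xi^i)
$$

for $i=1,\dots,p$. Bernoulli's inequality gives

$$
\|t^i-c\|=\log(1+a)\le6pr.\tag{3.3}
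$$

The cone $\{y\mid\xi^i\cdot y\ge h_i,\ i=1,\dots,p\}$ contains $K$. Its apex $w$ is given by

$$
w_j=\frac{e^{c_j}}{a}\Bigl(h_j-\frac1{p+a}\sum_ih_i\Bigr).\tag{3.4}
$$

Let $\Omega=\{y>0\mid\|\log y-c\|\le3r\}$. Then $\Omega\cup\{0\}$ is a closed convex cone.

**LEMMA 3.1.** *Let $y\in K\cap\Omega$, $\Gamma=\sum_i\Delta(y,t^i)$ and $\kappa=\kappa(r)$.*

(i) *If $w\in\Omega$, then*

$$\Gamma/(4p)\le\gamma(y)-\gamma(w)\le\Gamma,\qquad\|\log y-\log w\|\le4\Gamma/\kappa .$$

(ii) *If $\|\log y-c\|\le2r$ and $4\Gamma/\kappa<r$, then $w\in\Omega$.*

*Proof.* Rescale the coordinates so that $c=0$. Then $\xi^i\cdot u=L_i(u):=\sum_ju_j+au_i$. Let $\lambda=e^{3r}$.

Take $q\in\Omega$ and a direction $u$ with $\alpha_i:=L_i(u)/L_i(q)\ge0$ for all $i$. Put $\alpha=\sum_i\alpha_i$, $Y=\sum_jq_j$ and $Z=\sum_j1/q_j$. We first show that

$$
|u_j/q_j|\le2\alpha/\kappa,\qquad \alpha/(4p)\le\frac1p\sum_ju_j/q_j\le\alpha.\tag{3.5}
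$$

Summing the $L_i(u)$ shows that $\sum_ju_j=\tilde\alpha Y$, where $\tilde\alpha$ is a weighted mean of the $\alpha_i$. Therefore

$$u_j/q_j=\alpha_j+(\alpha_j-\tilde\alpha)\,Y/(aq_j).$$

Since $Y/q_j\le p\lambda$, the absolute value is at most

$$\alpha\Bigl(1+\frac{\lambda}{2(\lambda-1)}\Bigr)\le\alpha\Bigl(\frac32+\frac1{6r}\Bigr)\le\frac{2\alpha}{\kappa}.$$

Next, inverting the $L_i$ as in (3.4) gives

$$
\frac1p\sum_j\frac{u_j}{q_j}=\sum_i\mu_i\alpha_i,\qquad\mu_i=\frac{(a+Y/q_i)(p+a-Zq_i)}{pa(p+a)} .
$$

We have $Zq_i\le p\lambda=p+a/2$ and $Y/q_i\ge p/\lambda\ge p-a/2$. Hence $\mu_i\ge1/(4p)$. The choice $u=q$ shows that $\sum_i\mu_i=1$. This proves (3.5).

Now take $u=y-w$ and $q(\theta)=w+\theta u$. Then $L_i(u)\ge0$, $\alpha_i=\frac d{d\theta}\log L_i(q(\theta))$ and $\int_0^1\alpha\,d\theta=\Gamma$. If $w\in\Omega$, the whole segment lies in $\Omega$, and integrating (3.5) gives (i).

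For (ii), let $\theta_0\in[0,1]$ be least with $q(\theta_0)\in\Omega$. It exists because $L_i(q(\theta))\ge h_i>0$ keeps the segment away from $0$. Integration over $[\theta_0,1]$ gives $\|\log q(\theta_0)-c\|\le2r+4\Gamma/\kappa<3r$. So $q(\theta_0)$ is interior to $\Omega$, which forces $\theta_0=0$. □

In the algorithm, UB is the least value of $\gamma(f(x))$ over all subproblem solutions found so far. The corresponding $x$ is returned on stopping.

**ALGORITHM LOA**

*Step 0.* Compute (3.1). If $\Lambda=0$, stop. Otherwise compute $\mathrm{LB}(B_0)$ and let $\mathcal L=\{B_0\}$.

*Step 1.* If $\mathrm{LB}(B)\ge\mathrm{UB}-\eta$ for all $B\in\mathcal L$, stop. Otherwise select a cube $B\in\mathcal L$ with least LB and remove it from $\mathcal L$. Let $c$ be its centre and $r$ its side.

*Step 2.* Solve $\mathrm P(\xi^1),\dots,\mathrm P(\xi^p)$ and compute $w$. If $w\notin\Omega$, let $\rho=\infty$. Otherwise compute

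$$\sigma=\varphi(\log w)-\gamma(w),\qquad\rho=16p\sigma/\kappa(r).$$

If $\rho\le0$, return to Step 1.

*Step 3.* Let $r_1$ be the least of $r/2,r/4,\dots$ that exceeds $2\rho$, or $r_1=r/2$ if there is none. The *children* of $B$ are its dyadic subcubes of side $r_1$ that meet $\{z\in E\mid\max_j|z_j-z_j(w)|\le\rho\}$; if $\rho=\infty$, take all of them. Compute their bounds, add them to $\mathcal L$, and return to Step 1. □

Note that

$$r_1\le\min\{r/2,\,4\rho\}.\tag{3.6}$$

A cube has at most $2^{p-1}$ children, because either $r_1=r/2$ or $r_1>2\rho$. Thus Step 0 solves at most $p+1$ subproblems, and an iteration at most $p+1+2^{p-1}$. No vertex enumeration is required.

**THEOREM 3.2.** *If LOA stops, its output is $\epsilon$-optimal. Every selected cube, with centre $c$ and side $r$, satisfies*

$$
\varphi(c)\le\gamma^*+\omega(r),\qquad\omega(r)>\eta.\tag{3.7}
$$

*Proof.* The case $\Lambda=0$ is clear. Otherwise we claim that, at Step 1, either $\mathrm{UB}=\gamma^*$ or a cube of $\mathcal L$ contains $z(y^*)$. This holds initially.

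Suppose the selected cube contains $z(y^*)$. If $w\notin\Omega$, its children cover it. If $w\in\Omega$, Lemma 3.1(i) gives $\gamma(w)\le\gamma^*$ and

$$\|\log y^*-\log w\|\le16p(\gamma^*-\gamma(w))/\kappa(r)\le\rho .$$

So if $\rho>0$, a child contains $z(y^*)$. If $\rho\le0$, then $\mathrm{UB}\le\varphi(\log w)\le\gamma(w)\le\gamma^*$. The claim follows.

By the claim and (3.2), $\mathrm{UB}\le\gamma^*+\eta$ on stopping, and each selected cube has $\mathrm{LB}(B)\le\gamma^*$. Finally, $\varphi(c)-\omega(r)<\mathrm{UB}-\eta\le\varphi(c)-\eta$. □

## 4. The Number of Subproblems

We first isolate the property of a certificate that the analysis uses. Call $(y,\delta,r)$ *admissible* if

$$
y\in K,\qquad0<\delta\le r,\qquad\gamma(y)\le\gamma^*+\omega(\delta),\qquad\eta<\omega(\delta).
$$

For $A\ge1$, a finite set $T\subset E$ is an *$A$-skeleton* if for every admissible $(y,\delta,r)$ there is $s\in T$ with $\|s-\log y\|\le A\delta$ such that at least one of the following holds:

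- **(S1)** Some $s'\in T$ satisfies $\delta\le\|s-s'\|\le Ar$.
- **(S2)** $\Delta(y,t)\le A\kappa(r)\delta$ whenever $\|t-\log y\|\le r$.

**LEMMA 4.1.** *If an $A$-skeleton $T$ exists, LOA selects at most $(27000p^3A)^{2p}|T|$ cubes.*

*Proof.* Choose $M=2^\ell$ with $4480p^3A<M\le8960p^3A$. Call a selected cube *deep* if it has a selected descendant $\ell$ generations below it. We count the deep cubes in three steps.

*(a) A deep cube yields two points of $T$.* Let $B$ be deep, with centre $c$, side $r$ and children of side $r_1$. Let $B'$ be a selected descendant $\ell$ generations below, with centre $c'$. Its side is at most $\delta:=2r_1/M\le r/M$.

Let $y$ be an optimal outcome of $\mathrm P(\xi(c'))$. By (2.1) and (3.7),

$$\gamma(y)+D(\log y-c')\le\gamma^*+\omega(\delta),\qquad\eta<\omega(\delta).$$

So $(y,\delta,7pr)$ is admissible, and Lemma 2.1 gives $\|\log y-c'\|\le11p\delta$. It follows that $\|\log y-c\|\le2r$. By (3.3), $\|t^i-\log y\|\le7pr$ for all $i$.

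Suppose (S2) holds for this triple, and write $\kappa=\kappa(r)$. Then $\Gamma\le7p^2A\kappa\delta$, so $4\Gamma/\kappa<r$. Lemma 3.1 gives $w\in\Omega$ and $\|\log y-\log w\|\le4\Gamma/\kappa<r$. By (2.1) and (2.2),

$$
\sigma\le\gamma(y)-\gamma(w)+D(\log y-\log w)\le\Gamma+4\Gamma .
$$

Now (3.6) gives

$$r_1\le4\rho\le320p\Gamma/\kappa\le2240p^3A\delta<r_1,$$

a contradiction. Hence (S1) holds, and there are $s,s'\in T$ with

$$
\|s-c'\|\le(A+11p)\delta\le r_1,\qquad2r_1/M\le\|s-s'\|\le Mr.\tag{4.1}
$$

*(b) Deep cubes inject into marked cubes.* Call a dyadic cube with centre $c^*$ and side $r^*$ *marked* if there are $s,s'\in T$ with

$$
\|s-c^*\|\le2r^*,\qquad r^*/M\le\|s-s'\|\le Mr^* .\tag{4.2}
$$

It need not be generated by the algorithm.

For a deep cube $B$ as in (a), let $B^*$ be the largest dyadic cube with $B'\subset B^*\subset B$ and side $r^*\le M\|s-s'\|$. By (4.1), it exists and $r^*\ge2r_1$. Either $B^*=B$ or $2r^*>M\|s-s'\|$. In both cases (4.1) implies (4.2), so $B^*$ is marked.

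Suppose that distinct deep cubes $B_1,B_2$ give the same $B^*$. Their interiors overlap, so one of them, say $B_2$, descends from the other. Then $B_2$ is no larger than the children of $B_1$, which are smaller than $B^*$. This contradicts $B^*\subset B_2$.

*(c) There are few marked cubes.* Order $T$ as $s_1,s_2,\dots$, taking each $s_i$ farthest from its predecessors. Let $d_i$ be its distance from them, with $d_1=\infty$. The $d_i$ are nonincreasing.

For a marked cube, every point of $T$ is within $r^*/(3M)$ of the initial segment $\{s_i\mid d_i>r^*/(3M)\}$. Choose points of this segment that close to $s$ and to $s'$. They are distinct by (4.2). The later one, $s_i$ with $i\ge2$, satisfies

$$
r^*/(3M)<d_i\le2Mr^*,\qquad\|s_i-c^*\|\le2Mr^* .
$$

For given $i$, these conditions allow at most $1+\log_2(6M^2)\le M$ sides $r^*$, and at most $(4M+1)^{p-1}$ centres for each side. So there are at most $(5M)^p(|T|-1)$ marked cubes.

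To finish, note that the first $\ell$ generations contain at most $M^{p-1}$ cubes. Every other selected cube lies $\ell$ generations below a deep cube, and a cube has at most $M^{p-1}$ descendants in that generation. The total is at most

$$M^{p-1}\bigl(1+(5M)^p(|T|-1)\bigr)\le(3M)^{2p}|T|.\qquad\square$$

**LEMMA 4.2.** *Let $(y,\delta,r)$ be admissible, let $\|t-\log y\|\le r$, and let $s,t$ satisfy (2.4). Then*

$$
\|s-\log y\|\le34pr,\qquad\Delta(y,t)\le\kappa(r)\bigl(2\delta+33p\|s-\log y\|\bigr).
$$

*Proof.* By (2.1), (2.4) and admissibility,

$$0\le\Delta(y,t)\le2\omega(\delta)+D(\log y-t)-D(s-t).$$

Hence $D(s-t)\le3\omega(r)$, and Lemma 2.1 gives $\|s-t\|\le33pr$. This proves the first inequality. The second follows from the display and (2.2) with radius $33pr$. □

**THEOREM 4.3.** *There is a constant $C_p=p^{O(p)}$, depending only on $p$, with the following property. For every instance, every $0\le\epsilon<1$ and every $\epsilon$-certificate $S$ with $N_\epsilon(S)<\infty$, LOA returns an $\epsilon$-optimal solution after at most $C_pN_\epsilon(S)$ subproblems. In particular, it solves at most $C_p\nu_\epsilon$ subproblems.*

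*Proof.* Let $T$ be a largest separated subset of $S$. By Theorem 3.2 and Lemma 4.1, it suffices to show that $T$ is a $7000p^2$-skeleton.

Let $(y,\delta,r)$ be admissible. By maximality, each $s\in S$ has a point $\hat s\in T$ with $\omega(\|s-\hat s\|)\le88p\eta<\omega(88p\delta)$. Thus $\|s-\hat s\|\le88p\delta$.

Choose $s_0\in S$ satisfying (2.4) for $t=\log y$. Lemma 4.2 with radius $\delta$ gives $\|\hat s_0-\log y\|\le122p\delta$. We take $\hat s_0$ as the point in the definition of a skeleton.

For any $t$ with $\|t-\log y\|\le r$, choose $s\in S$ satisfying (2.4). Lemma 4.2 gives $\|\hat s-\hat s_0\|\le244pr$. If (S1) fails, then $\|\hat s-\hat s_0\|<\delta$, and so $\|s-\log y\|\le211p\delta$. The second inequality of Lemma 4.2 now gives $\Delta(y,t)\le7000p^2\kappa(r)\delta$, which is (S2). □

The theorem also contains a bound in terms of $\epsilon$. The set $S=z(f(X))$ is always a certificate, by (2.1). It is a Lipschitz image of a bounded subset of $R^n$ and lies in $R^{p-1}$. So on a fixed instance LOA solves $O(\epsilon^{-\min\{n,p-1\}/2})$ subproblems as $\epsilon\to0$.

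We next compare LOA with OAM. That method starts from the box

$$
\Xi_0=\{\xi\mid e^{-\Lambda}\bar\xi\le\xi\le\bar\xi\},\qquad\bar\xi_j=e^{\gamma_0}/m_j .
$$

At iteration $k$ it finds a minimizer $\xi^k$ of $h$ on the current polytope $\Xi_k$, and stops if $\prod_j\xi^k_j\ge1-\epsilon$. Otherwise it adds the tangent cut of $\Xi$ at the boundary point on the ray through $\xi^k$. Because of the box, its cuts need not form a certificate, so a further argument is required.

**THEOREM 4.4.** *The constant $C_p=p^{O(p)}$ can be chosen so that the following holds. If OAM stops with tolerance $\epsilon$ after $k$ cuts, then LOA with the same tolerance solves at most $C_p(k+1)$ subproblems.*

*Proof.* Use the values (3.1) computed by OAM. Put

$$b_j(t)=\log\bar\xi_j+t_j-\operatorname{av}(t),\qquad\Sigma=\{t\mid b(t)\ge0\}.$$

Then $\xi_j(t)=\bar\xi_je^{-b_j(t)}$, $\sum_jb_j(t)=\Lambda$, and $|b_j(t)-b_j(t')|\le\|t-t'\|$. Let $S\subset E$ consist of the points $s$ whose cuts $v(s)\cdot\xi\ge p$ were generated, together with the points $q^j$ defined by $b(q^j)=\Lambda\mathbf 1_j$, $j=1,\dots,p$.

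We first show that for each $t\in\Sigma$ some $s\in S$ satisfies (2.4). Let $d=\min_{s\in S}D(s-t)\ge0$. The vector $e^{-d}\xi(t)$ satisfies all the cuts and the upper bounds of $\Xi_0$. It satisfies the lower bounds because $d\le D(q^j-t)\le\Lambda-b_j(t)$. So it belongs to $\Xi_k$. The stopping rule and the homogeneity of $h$ give $h(\xi^k)\ge pe^{\gamma^*-\eta}$. Hence $\varphi(t)\ge\gamma^*-\eta+d$.

Now let

$$T=S\cup\{s+|b_j(s)|\mathbf 1_1\mid s\in S,\ 1\le j\le p\},$$

so that $|T|\le(p+1)(k+p)$. By Lemma 4.1, it suffices to show that $T$ is an $A$-skeleton for $A=44000p^6$.

Let $(y,\delta,r)$ be admissible and $u=\log y$. Since $\gamma_0\ge\gamma^*$,

$$
b_j(u)=\log(y_j/m_j)+\gamma_0-\gamma(y)\ge\log(y_j/m_j)-\delta\ge-\delta .\tag{4.3}
$$

Raise the negative entries of $b(u)$ to zero, and lower the positive ones by the same total while keeping them nonnegative. This yields $t_0\in\Sigma$ with $\|t_0-u\|\le p\delta$. By Lemma 4.2 with radius $p\delta$, some $s_0\in S$ satisfies $\|s_0-u\|\le34p^2\delta$.

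Assume that (S1) fails for $s_0$. Then every point of $T$ is at distance less than $\delta$ or more than $Ar$ from $s_0$. Let $J=\{j\mid|b_j(s_0)|<\delta\}$.

- For $j\notin J$ we have $|b_j(s_0)|>Ar$. Since $b_j(s_0)\ge b_j(t_0)-35p^2r\ge-35p^2r$, it follows that $b_j(s_0)>Ar$.
- For $j\in J$, (4.3) gives $\log(y_j/m_j)\le35p^2\delta$.

Take any $t$ with $\|t-u\|\le r$, so that $\|t-s_0\|\le35p^2r$. Let $\mu=36p^3r$. If $|J|<p$, put $t'=t+\mu\mathbf 1_J$. Then

$$b_j(t')\ge-\delta-35p^2r+\mu/p\ge0\quad(j\in J),\qquad b_j(t')\ge Ar-35p^2r-\mu\ge0\quad(j\notin J).$$

If $|J|=p$, obtain $t'$ by adding to $t_0$ the multiple of $\mathbf 1$ that makes $\min_j(t'_j-t_j)=0$. In both cases

$$t'\in\Sigma,\qquad0\le t'-t\le\mu\mathbf 1_J,\qquad\|t'-u\|\le37p^3r .$$

Choose $s\in S$ satisfying (2.4) at $t'$. Lemma 4.2 with radius $37p^3r$ gives $\|s-s_0\|\le Ar$. Hence $\|s-s_0\|<\delta$ and $\|s-u\|\le35p^2\delta$. The same lemma then gives $\Delta(y,t')\le43000p^6\kappa(r)\delta$.

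Write $\xi=\exp(-t)$, $\xi'=\exp(-t')$ and $\zeta=\xi-\xi'$. The vector $\zeta$ is supported on $J$, and $0\le\zeta\le\kappa(\mu)\xi$. Moreover,

$$
h(\xi)\ge h(\xi')+\zeta\cdot m\ge e^{-\Delta(y,t')}\,\xi'\cdot y+e^{-35p^2\delta}\,\zeta\cdot y .
$$

Divide by $\xi\cdot y$ and use the concavity of the logarithm:

$$\Delta(y,t)\le\Delta(y,t')+35p^2\kappa(\mu)\delta\le A\kappa(r)\delta .$$

This is (S2). □

There is no bound in the opposite direction. Take $X=[0,1]$ and $f(x)=(1+2x,\,2-x)$. Then $\nu_0\le2$, so the cost of LOA is bounded uniformly in $\epsilon$. Here $\Xi_0=[1/\sqrt2,\sqrt2]^2$, and the unique optimal weight is its corner $\xi^*=(\sqrt2,1/\sqrt2)$.

With $\epsilon=0$, OAM can stop only at $\xi^*$. The ray through $\xi^*$ meets $\Xi_0$ in no other point, so every cut generated before stopping holds strictly at $\xi^*$. The points $\xi^*-(\theta,0)$ therefore remain feasible for small $\theta>0$, and they have a smaller value of $h$. Thus OAM never stops for $\epsilon=0$, and its number of cuts tends to infinity as $\epsilon\to0$.

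## 5. Lower Bounds for Other Methods

We allow competing methods more general subproblems. A *query* is a convex, componentwise nondecreasing function $F:R^p\to R$. An *answer* is a pair $(y,\xi)$ with

$$
y\in f(X),\qquad\xi\in\partial F(y),\qquad\xi\cdot y=h(\xi).
$$

Thus $y$ is an optimal outcome of $\min_{x\in X}F(f(x))$, and $\xi\ge0$ is a multiplier that proves its optimality. Answers exist by the optimality conditions of convex programming. Linear $F$ gives the subproblems used by OAM and LOA.

A *method* knows $p$ and $\epsilon$, learns about the instance only through answers, and outputs one of the outcomes it has received. It may be randomized. It is *correct* if, for every instance and every rule for choosing answers, it stops with an output that is not $\epsilon$-optimal with probability at most $1/3$. Its *cost* is the expected number of queries. Lower bounds on cost refer to a suitable answering rule, unless a rule is given.

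Given an instance $I$ and a vector $v>0$, let $I_v$ be the instance with feasible set $\operatorname{conv}(f(X)\cup\{v\})$ and the coordinates as factors. An answer $(y,\xi)$ for $I$ *excludes* $v$ if $\xi\cdot v<\xi\cdot y$. An answer that does not exclude $v$ is also valid for $I_v$, and we let $I_v$ repeat it.

**LEMMA 5.1.** *Let $\gamma(v)<\gamma^*(I)-\eta$. If a correct method has finite cost on $I$ or on $I_v$, then with probability at least $2/3$ some answer in its run on $I$ excludes $v$.*

*Proof.* If no answer excludes $v$, the two runs coincide. They then stop almost surely, with an output in $f(X)$. No such output is $\epsilon$-optimal for $I_v$. □

For nonempty $S\subset E$, let $\mathcal C(S)$ be the class of instances for which $S$ is an $\epsilon$-certificate. The next proof uses midpoints in the manner of the hiding sets of [12].

**THEOREM 5.2.** *If $N_\epsilon(S)<\infty$, every correct method has cost at least $\frac29N_\epsilon(S)$ on some linear instance in $\mathcal C(S)$. Hence LOA, which does not know $S$, has optimal worst-case cost on every such class up to the factor $\frac92C_p$.*

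*Proof.* Let $T\subset S$ be separated, with $N=|T|=N_\epsilon(S)$, and let $V=v(T)$. The case $N=1$ is trivial. For distinct $v,v'\in V$ and $u=\log v-\log v'$,

$$
\gamma\Bigl(\frac{v+v'}2\Bigr)=\frac1p\sum_j\log\cosh\frac{u_j}2\ge\frac{\omega(\|u\|/2)}{22p}\ge\frac{\omega(\|u\|)}{88p}>\eta .
$$

Here we used $\max_j|u_j|\ge\|u\|/2$ and the bound $\log\cosh\theta\ge\omega(2|\theta|)/22$, which is (2.3) in dimension two.

Let $I$ have the convex hull of these midpoints as feasible set and the coordinates as factors. By concavity, $\gamma^*(I)>\eta$. For $v\in V$, the feasible set of $I_v$ contains $v$ and lies in $\operatorname{conv}V$. So $\gamma^*(I_v)=0$ and $I_v\in\mathcal C(S)$.

An answer for $I$ excludes at most one point of $V$, since otherwise it would exclude a feasible midpoint. Assume that all the costs on the $I_v$ are finite, and let $H$ be the number of points of $V$ excluded during the run on $I$. Lemma 5.1 gives $\mathbb EH\ge2N/3$.

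The run on $I_v$ lasts at least until the query whose answer for $I$ first excludes $v$. These query indices are distinct for distinct $v$. Hence the costs on the $N$ instances add up to at least $\mathbb EH^2/2\ge2N^2/9$. □

We finally compare LOA with methods designed for a single instance. We use three known facts.

- A $p$-polytope with at most $M$ facets has at most $2M^{\lfloor p/2\rfloor}$ vertices [17].
- A probability measure on $R^3$ can be approximated arbitrarily well, uniformly over open halfspaces, by the empirical measure of a finite sample [22].
- Every finite multiset in $R^3$ has a subset of size $O(1/\theta)$ that meets each open halfspace containing at least a fraction $\theta$ of its points [15].

The last two are used to round a fractional cover, an idea familiar from [3].

**THEOREM 5.3.** *Suppose a correct method has finite cost $q$ on an instance, under some answering rule.*

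(i) *If the method is deterministic, LOA solves at most $2C_p(q+p+1)^{\lfloor p/2\rfloor}$ subproblems on that instance.*

(ii) *If $p\le3$, LOA solves $O(q)$ subproblems on that instance, with an absolute constant, even if the method is randomized.*

*Proof.* Call $v>0$ *bad* if $\gamma(v)<\gamma^*-\eta$. Suppose that $M$ inequalities $a\cdot y\ge1$, with $a\ge0$, are valid for $K$, and that every bad vector violates one of them. Together with $y\ge0$ they define a polyhedron $Q\supset K$ with recession cone $R^p_+$.

For $y\in Q$ and $\theta>0$, the vector $y+\theta\mathbf 1\in Q$ is not bad. Letting $\theta\to0$ gives $\prod_jy_j\ge(1-\epsilon)g^*$ on $Q$. Truncate $Q$ by one more halfspace to count its vertices, and apply Lemma 2.2(i):

$$
\nu_\epsilon\le2(M+p+1)^{\lfloor p/2\rfloor}.\tag{5.1}
$$

Each answer $(y,\xi)$ with $\xi\ne0$ supplies a valid inequality, with $a=\xi/(\xi\cdot y)$. For a deterministic method, Lemma 5.1 shows that every bad vector violates one of these. So (5.1) holds with $M=q$, and Theorem 4.3 gives (i).

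For (ii), let $\mu(W)$ be the expected number of answers whose vector $a$ lies in $W$. The total mass of $\mu$ is at most $q$. By Lemma 5.1, $\mu\{a\mid a\cdot v<1\}\ge2/3$ for every bad $v$. A suitable finite sample from the normalized measure therefore has at least a fraction $1/(2q)$ of its points in each of these halfspaces. By [15], $O(q)$ of the sample points meet all of them. Now apply (5.1) with $\lfloor p/2\rfloor=1$, and then Theorem 4.3. □

In particular, for $\epsilon=0$, LOA finds an exact global minimum in finitely many steps on every instance on which some correct deterministic method does so.

**THEOREM 5.4.** *Let $d=\lfloor p/2\rfloor$, $k\ge2$ and $0\le\epsilon<1$. Every correct method has cost at least $\frac29k^d$ on some linear instance on which a correct deterministic method needs at most $d(k+1)+2$ queries. Thus the exponent in Theorem 5.3(i) is best possible, and for $p\ge4$ no method is optimal up to a constant on every instance.*

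*Proof.* Choose $\lambda>1$ with $\omega(2\log\lambda)>88p\eta$. Let $V$ be the Cartesian product of $d$ copies of $\{(\lambda^i,\lambda^{-i})\mid1\le i\le k\}$, with a last coordinate $1$ appended if $p$ is odd. Then $z(V)$ is separated and has $k^d$ points. By the proof of Theorem 5.2, the given method has cost at least $\frac29k^d$ on one of the instances $I_v$, $v\in V$.

The polyhedron $Q=\operatorname{conv}V+R^p_+$ is a product of $d$ unbounded polygons and possibly a half-line. It has at most $d(k+1)+1$ facets, and $\gamma\ge0$ on it.

Consider the method that queries the facet normals of $Q$ and then the weight $(1/v_1,\dots,1/v_p)$. If the answers show that $K\subset Q$ and the last outcome is $v$, it outputs $v$. Otherwise it runs LOA. This method is correct on every instance. On $I_v$ the last outcome is $v$, by the equality case of the arithmetic-geometric mean inequality, so the method stops after at most $d(k+1)+2$ queries. □

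These results concern the number of subproblems for fixed $p$. The constant $C_p$ obtained here is very large, and we report no computational experiments. It remains open whether $C_p$ can be reduced to $2^{O(p)}$.
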